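# Estimating and Testing Calibration from Positive-Unlabeled Data with an Unknown Class Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The true calibration error (TCE) of a classifier can be estimated without negative labels. If the calibration curve is Lipschitz and the class prior is given, the binned estimator PU-ECE has error $\mathcal O(n^{-1/3})$, where $n$ is the smaller of the positive and unlabeled sample sizes. However, the prior is seldom given. We determine what is possible when it must be learned from the same scores. We assume that the score has a density, that the calibration curve is $L$-Lipschitz, and that the curve is at least $1-t$ with probability at least $\alpha t^\gamma$, for fixed and known $L>1$, $\alpha\in(0,1/2]$ and $\gamma>0$. The last condition identifies the prior and is compatible with perfect calibration. We prove that the minimax rate, for both the TCE and the prior, is exactly $(n\log^5 n)^{-1/(3+\gamma)}$. Thus no estimator retains the known-prior rate. Furthermore, we prove that the smallest TCE that can be distinguished from zero has order $\max\{n^{-2/5},n^{-1/(2+\gamma)}\}$. For testing, ignorance of the prior is therefore free exactly when $\gamma\le 1/2$.

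## 1 Introduction

Decisions based on a classifier's confidence are sound only if that confidence is *calibrated*, meaning that it agrees with the frequency of the predicted event (Dawid, 1982; Guo et al., 2017). The *true calibration error* (TCE) measures the average disagreement. With $n$ labeled examples and a Lipschitz calibration curve, binning estimates the TCE within $\mathcal O(n^{-1/3})$ (Futami & Fujisawa, 2024). Detecting miscalibration is easier, and the corresponding rate for the $L_2$ calibration error is $n^{-2/5}$ (Lee et al., 2023).

In positive-unlabeled (PU) learning, negative labels are missing. Anonymous (2026) introduced the binned estimator *PU-ECE* and showed that it keeps the $n^{-1/3}$ rate when the class prior is known. That work also showed that an estimated prior adds at most its own error. Futami & Ishida (2026) extended the approach to multicalibration, again with a known or previously estimated prior. These results leave open whether the extra error is negligible, and whether another method could avoid it.

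Earlier work on prior estimation does not settle this. Irreducibility identifies the prior but allows arbitrarily slow convergence (Blanchard et al., 2010). Nearly parametric rates hold when a purely positive region of positive mass belongs to a VC class (Scott, 2015) or is a top bin of the score (Garg et al., 2021). A calibrated classifier with a continuous score has no such region of scores. The closest result is due to Reeve & Kabán (2019), who studied classification under unknown label noise, with a quantitative range condition and a regularity condition on the marginal. They estimate the extremum of a regression function by local confidence bounds. For Lipschitz functions on the line, with their range exponent in the role of our $1/\gamma$, this gives $(\log n/n)^{1/(3+\gamma)}$. Their lower bounds concern classification and match up to logarithmic factors.

In this paper, we find the exact rates for calibration. We add one assumption to those of PU-ECE: the calibration curve comes within $t$ of one with probability at least $\alpha t^\gamma$. For fixed $L>1$, $\alpha\in(0,1/2]$ and $\gamma>0$, the rates are as follows.

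| Task | Known prior | Unknown prior (this paper) |
|---|---|---|
| Estimating the TCE | $\mathcal O(n^{-1/3})$ | $\Theta\big((n\log^5n)^{-1/(3+\gamma)}\big)$ |
| Testing $\mathrm{TCE}=0$ | $\mathcal O(n^{-2/5})$ | $\Theta\big(\max\{n^{-2/5},n^{-1/(2+\gamma)}\}\big)$ |

The lower bounds apply to every procedure, even if one of the two samples is infinite. The estimation rate is attained by PU-ECE with a new estimator of the prior. Compared with the rate from local confidence bounds, it gains a factor of $\log^6 n$ in sample size, and it needs no regularity of the score density. The testing rate shows that calibration can be checked at a resolution polynomially finer than that at which the prior can be estimated.

Section 2 gives the model. Section 3 treats estimation, Section 4 treats testing, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, and let $f:\mathcal X\to[0,1]$ be a fixed classifier with score $V=f(X)$. We write $\mu$ for the law of $V$, $\mu_{\rm P}$ for its law given $Y=1$, and $\pi_{\rm P}=P(Y=1)$ for the class prior. Logarithms are natural unless marked otherwise.

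### 2.1 Calibration Error

The calibration curve is $\eta(v)=P(Y=1\mid V=v)$. The TCE and Bayes' rule read

$$\mathrm{TCE}(f)=\int|\eta(v)-v|\,\mu(dv),\qquad \pi_{\rm P}\,\mu_{\rm P}(dv)=\eta(v)\,\mu(dv).$$

### 2.2 Positive-Unlabeled Learning

We observe two independent i.i.d. samples: $n_{\rm P}$ scores from $\mu_{\rm P}$ and $n_{\rm U}$ scores from $\mu$. Their empirical measures are $\hat\mu_{\rm P}$ and $\hat\mu$, and $n:=\min\{n_{\rm P},n_{\rm U}\}$. For $B$ bins $I_1,\dots,I_B$ of equal width and a value $\hat\pi$ of the prior, PU-ECE is

$$\mathrm{ECE}_{\rm PU}(\hat\pi)=\sum_{b=1}^B\Big|\hat\pi\,\hat\mu_{\rm P}(I_b)-\int_{I_b}v\,\hat\mu(dv)\Big|.$$

Its analysis uses two assumptions.

**Assumption 1.** *The law $\mu$ has a Lebesgue density.*

**Assumption 2.** *The curve $\eta:[0,1]\to[0,1]$ is $L$-Lipschitz.*

Under these assumptions, Theorems 1 and 2 of Anonymous (2026) give the following bound for any $\hat\pi$, including one computed from the same data:

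$$\mathbb E\,|\mathrm{ECE}_{\rm PU}(\hat\pi)-\mathrm{TCE}(f)|\le\frac{1+L}{B}+\sqrt{2\Big(\frac{\pi_{\rm P}^2}{n_{\rm P}}+\frac1{n_{\rm U}}\Big)B\log2}+\mathbb E\,|\hat\pi-\pi_{\rm P}|.\tag{1}$$

### 2.3 Identifying the Class Prior

Multiplying $\eta$ and $\pi_{\rm P}$ by the same factor in $(0,1)$ leaves the law of the data unchanged. Some further condition is therefore necessary. We use a quantitative form of irreducibility.

**Assumption 3.** *$\mu(\eta\ge1-t)\ge\alpha t^\gamma$ for all $t\in(0,1]$.*

For a calibrated classifier, this says that $P(V\ge1-t)\ge\alpha t^\gamma$. A score density bounded below near one corresponds to $\gamma=1$, and scores that pile up near one correspond to smaller $\gamma$.

Throughout, $L>1$, $\alpha\in(0,1/2]$ and $\gamma>0$ are fixed and known, and $\mathcal P_\gamma$ is the class of laws satisfying Assumptions 1–3. The constants $c,C$, the asymptotic notation, and the meaning of "large $n$" depend only on $(L,\alpha,\gamma)$. Integrating Assumption 3 over $t$ gives

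$$\pi_{\rm P}\ge\pi_0:=\frac{\alpha}{1+\gamma}.$$

We put $\Lambda:=L/\pi_0$. The lower bounds can be realized with $\mathcal X=[0,1]$ and $f(x)=x$, so they also cover procedures that see the inputs.

## 3 Estimating the Calibration Error with an Unknown Prior

The target accuracy is

$$\varepsilon=\varepsilon_n:=(n\log^5n)^{-1/(3+\gamma)}.$$

By Eq. (1), it suffices to estimate the prior to this accuracy.

### 3.1 Proposed Estimator

Following Elkan & Noto (2008), we regress the identity of the sample on the score. Toss fair coins $Z_1,\dots,Z_n$. Let $V_m$ be the $m$-th positive score if $Z_m=1$, and the $m$-th unlabeled score otherwise. The pairs $(V_m,Z_m)$ are i.i.d., with marginal $\nu=(\mu+\mu_{\rm P})/2$ and regression function

$$r(v)=P(Z_m=1\mid V_m=v)=\frac{\eta(v)}{\eta(v)+\pi_{\rm P}}\le r^*:=\frac1{1+\pi_{\rm P}}.$$

The function $r$ is $\Lambda$-Lipschitz, and we must estimate its maximum $r^*$.

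The near-maximizers may be scattered over a region where the density is only of order $\varepsilon^\gamma$. There, local averages locate $r$ uniformly only to within $\varepsilon\log^2n$. We gain the missing factor of $\log^2 n$ by detecting that $r$ exceeds a level without finding where it does so.

Set

$$K=\Big\lfloor\frac{\log n}{3000\Lambda(3+\gamma)}\Big\rfloor,\qquad J=\lceil30\Lambda\rceil K,\qquad \ell_*=\lceil\log_2K^2\rceil,\qquad a=\frac{\alpha\varepsilon^\gamma}4 .$$

For $0\le\ell\le\ell_*$, let $\kappa_\ell=8^\ell a/4$ and $h_\ell=2^{-\ell}h_0$, where $h_0$ is the smallest integer power of two with $n\kappa_0h_0^3\ge K$. Then $n\kappa_\ell h_\ell^3\ge K$ for every $\ell$. Split the pairs into a pilot block of size $\lfloor n/2\rfloor$ and blocks $j=0,\dots,J$ of sizes $\lfloor n2^{-j-2}\rfloor$.

**Step 1: Stratification.** Let $\hat\nu$ be the empirical law of the pilot scores. Let $I_{\ell,j}(x)$ be the dyadic interval of length $2^{-j}h_\ell$ containing $x$. Such an interval is *$(\ell,j)$-heavy* if its $\hat\nu$-mass is at least $4^{-j}\kappa_\ell h_\ell$. A point $x$ is *$\ell$-good* if $I_{\ell,j}(x)$ is $(\ell,j)$-heavy for all $j\le J$. For $\ell<\ell_*$, let $D_\ell$ be the set of points that are $\ell$-good but not $(\ell+1)$-good, and define the measure

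$$w_\ell=\frac{\hat\nu|_{D_\ell}}{16\kappa_\ell}.$$

**Step 2: Poisson counts.** Let $\lambda_{\ell,j}=8^{-j}K/(64h_\ell^2)$. For each $(\ell,j)$-heavy interval $I$, draw an independent $N'\sim\mathrm{Poi}(\lambda_{\ell,j})$. Let $N_{\ell,j}(I)$ be the sum of the labels $Z_m$ of the first $N'$ points of block $j$ that fall in $I$. If there are fewer than $N'$ such points, use all of them.

**Step 3: Extrapolation across bin widths.** Let $b_j(z)=z^j-z^{j+1}$ for $j<J$, and let $b_J(z)=z^J$. For an $\ell$-good point $x$ and a real $\omega$, form the polynomial

$$\hat\Phi(z)=\prod_{j=0}^J\Big(1+\frac{\mathrm i\,\omega\, b_j(z)}{\lambda_{\ell,j}}\Big)^{N_{\ell,j}(I_{\ell,j}(x))}.\tag{2}$$

Let $\hat E_{\ell,x}(\omega)$ be the sum of its coefficients of degrees $0,\dots,J$. This is a noisy but nearly unbiased estimate of $e^{\mathrm i\omega r(x)}$.

**Step 4: Test inversion.** Let $T_d$ be the Chebyshev polynomial of degree $d$. Define the trigonometric polynomial

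$$F_\ell(y)=T_{K/h_\ell}\Big(\frac{\cos(y-h_\ell)}{\cos h_\ell}\Big)=\sum_{\omega\in\mathbb Z,\ |\omega|\le K/h_\ell}c_{\ell,\omega}\,e^{\mathrm i\omega(y-h_\ell)}.$$

It is at most one on $[-1,0]$ and grows quickly to the right of zero. We estimate $\Psi_\ell(t)=\int F_\ell(r(x)-t)\,w_\ell(dx)$ by

$$\hat\Psi_\ell(t)=\operatorname{Re}\sum_\omega c_{\ell,\omega}\,e^{-\mathrm i\omega(t+h_\ell)}\int\hat E_{\ell,x}(\omega)\,w_\ell(dx).$$

Let $\hat r$ be the largest of the following numbers:

- the constant $1/2$;
- the ratios $N_{\ell_*,0}(I)/\lambda_{\ell_*,0}$ over the $(\ell_*,0)$-heavy intervals $I$;
- the levels $t\in[0,1]$ such that $\hat\Psi_\ell(t)\ge2$ for some $\ell<\ell_*$.

One run outputs $\max\{0,1/\hat r-1\}$. The estimator $\hat\pi_{\rm P}$ is the median of three independent runs on disjoint thirds of the data, each with $\lfloor n/3\rfloor$ in place of $n$.

Inverting Chebyshev tests is the method of Carpentier et al. (2021) for estimating the smallest mean of a Gaussian vector. The window $F_\ell$ is that of Dolph (1946), and estimating a trigonometric polynomial frequency by frequency goes back to Lepski et al. (1999). Steps 1 and 3 address two problems that the Gaussian vector model does not have: an arbitrary unknown design, and a binning bias larger than the target accuracy. Step 3 is a relative of Richardson extrapolation.

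### 3.2 Bias Analysis

**Theorem 1** (Upper bound for the prior). *For large $n$ and every law in $\mathcal P_\gamma$,*

$$\mathbb E\,|\hat\pi_{\rm P}-\pi_{\rm P}|\le C\varepsilon_n .$$

Appendix A contains the proof. The mean of Eq. (2) is an entire function of $z$ that the Lipschitz condition controls on a disc of radius $3/2$, so truncation causes little bias. The stratification spreads each $w_\ell$ over many independent bins, which removes the noise.

Since $n^{-1/3}=o(\varepsilon_n)$, Eq. (1) gives the same bound for the calibration error.

**Corollary 1.** *With $B=\lceil n^{1/3}\rceil$, for large $n$ and every law in $\mathcal P_\gamma$,*

$$\mathbb E\,|\mathrm{ECE}_{\rm PU}(\hat\pi_{\rm P})-\mathrm{TCE}(f)|\le C\varepsilon_n .$$

### 3.3 Lower Bound

One might hope to estimate the TCE directly and bypass the prior. The next result rules this out.

**Theorem 2** (Lower bound). *For large $n$ and every estimator $\hat T$,*

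$$\sup_{P\in\mathcal P_\gamma}P\big(|\hat T-\mathrm{TCE}(f)|\ge c\,\varepsilon_n\big)\ge\frac13 .$$

*The same holds with $\pi_{\rm P}$ in place of $\mathrm{TCE}(f)$. Both statements remain true if the estimator is given the distribution of the larger sample.*

The proof, in Appendix B, constructs two random families of underconfident classifiers. In each family, a thin region of scores is covered by bumps with random heights. The two laws of the height share about $\log n$ moments but have different maxima. The families then produce indistinguishable data, while their priors and their TCEs differ.

**Corollary 2** (Minimax rate). *As $n=\min\{n_{\rm P},n_{\rm U}\}\to\infty$,*

$$\inf_{\hat T}\sup_{P\in\mathcal P_\gamma}\mathbb E\,|\hat T-\mathrm{TCE}(f)|=\Theta\big((n\log^5n)^{-1/(3+\gamma)}\big),$$

*and the minimax risk for $\pi_{\rm P}$ has the same order.*

Thus, over $\mathcal P_\gamma$, the last term of Eq. (1) is both dominant and unavoidable. For example, at $\gamma=1$ the optimal rate is $n^{-1/4}(\log n)^{-5/4}$.

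## 4 Testing Calibration with an Unknown Prior

An auditor may only need to know whether $f$ is calibrated. For $\tau>0$, consider testing

$$H_0:\ P\in\mathcal P_\gamma,\ \mathrm{TCE}(f)=0\qquad\text{against}\qquad H_1:\ P\in\mathcal P_\gamma,\ \mathrm{TCE}(f)\ge\tau .$$

The risk of a test is the sum of its worst-case error probabilities of the two kinds.

**Theorem 3** (Minimax separation). *Let $\tau_n=\max\{n^{-2/5},n^{-1/(2+\gamma)}\}$. For large $n$, the following hold.*

1. *Some test has risk at most $1/3$ at $\tau=C\tau_n$. If the prior is given, $\tau=Cn^{-2/5}$ suffices.*
2. *Every test has risk at least $2/3$ at $\tau=c\tau_n$, even if it is given the distribution of the larger sample.*

The proof is in Appendix C. Under $H_0$, the prior equals the mean score, so the test can use that value. A global comparison of the two samples then checks whether $\eta(v)$ is proportional to $v$. Local comparisons on intervals shrinking toward $v=1$ check whether the constant of proportionality is one.

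The $n^{-1/(2+\gamma)}$ lower bound uses only the two curves $v$ and $\min\{1,v/(1-t)\}$. Hence, for $\gamma>1$, even assuming a monotone calibration curve cannot restore the $n^{-1/3}$ estimation rate.

## 5 Conclusions

We determined the minimax rates for estimating and testing calibration from PU data with an unknown prior, under a Lipschitz condition and polynomial irreducibility. Estimation is polynomially slower than with a known prior for every $\gamma>0$, and PU-ECE is rate-optimal once it is paired with an optimal prior estimator. Testing keeps its known-prior rate if and only if $\gamma\le1/2$.

The results have three limitations. First, the procedures use $(L,\alpha,\gamma)$, and the constants in Section 3.1 are chosen for the proof and are far from practical. Second, the examples in Theorem 2 have small non-monotone oscillations in a region of low density. Assumptions 1–3 allow this, but stronger assumptions may not. Third, the lower bounds do not apply when side information identifies the prior.

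## References

Anonymous. Estimating expected calibration error for positive-unlabeled learning. Manuscript, 2026.

G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *Journal of Machine Learning Research*, 11, 2010.

A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen. Estimating minimum effect with outlier selection. *Annals of Statistics*, 49(1), 2021.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

A. P. Dawid. The well-calibrated Bayesian. *Journal of the American Statistical Association*, 77, 1982.

C. L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proceedings of the IRE*, 34(6), 1946.

C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. In *KDD*, 2008.

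F. Futami and M. Fujisawa. Information-theoretic generalization analysis for expected calibration error. In *NeurIPS*, 2024.

F. Futami and T. Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857, 2026.

S. Garg, Y. Wu, A. Smola, S. Balakrishnan, and Z. C. Lipton. Mixture proportion estimation and PU learning: A modern approach. In *NeurIPS*, 2021.

C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger. On calibration of modern neural networks. In *ICML*, 2017.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

D. Lee, X. Huang, H. Hassani, and E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. *Journal of Machine Learning Research*, 24, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

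H. W. J. Reeve and A. Kabán. Classification with unknown class-conditional label noise on non-compact feature spaces. In *COLT*, 2019.

C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. In *AISTATS*, 2015.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

## A Proofs for Section 3.2

We analyze one run on $n$ pairs, with $n$ large. Since $n\varepsilon^\gamma=(\varepsilon^3\log^5n)^{-1}$, the ratio $h_0/K^2$ lies between $\varepsilon(\log n/K)^{5/3}$ and a constant multiple of it. The choice of $K$ therefore gives

$$\frac{2\varepsilon}{\pi_0}\le\frac{h_0}{K^2}\le C\varepsilon,\qquad e^{375\Lambda K}\le\varepsilon^{-1/8}.\tag{3}$$

We also have $30\Lambda K\le J\le31\Lambda K$.

### A.1 Two Lemmas

In this subsection, we fix $\ell$ and omit it from the notation. For large $n$, we have $h\le1/2$, and $d=K/h$ is an integer.

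**Lemma 1** (Window). *The function $F$ has the following properties.*

1. *$\sum_\omega|c_\omega|\le e^{3K/2}$.*
2. *$F\ge-1$ on $[-1,1]$, and $F\le1$ on $[-1,0]$.*
3. *$F(y)\ge\frac12\exp\big(\frac K3\sqrt{y/h}\big)$ for $0\le y\le h$.*

*Proof.* For $\beta\ge1$, Taylor's formula gives

$$T_d(\beta x)=\sum_k\frac{(\beta-1)^k}{k!}\,x^k\,T_d^{(k)}(x).$$

Both differentiation and multiplication by $x$ preserve the cone of nonnegative combinations of Chebyshev polynomials. Taking $\beta=1/\cos h$ and $x=\cos(y-h)$ shows that $c_\omega\ge0$. Hence $\sum_\omega|c_\omega|=F(h)=T_d(1/\cos h)$. The first claim follows from $1/\cos h\le\cosh(3h/2)$.

The argument of $T_d$ is positive for $y\in[-1,1]$ and at most one for $y\in[-1,0]$. This proves the second claim.

For $0\le y\le h$,

$$\cos(h-y)-\cos h=2\sin(h-y/2)\sin(y/2)\ge hy/4 .$$

For $0\le x\le1/2$, we have $T_d(1+x)\ge\frac12(1+\sqrt{2x})^d\ge\frac12e^{d\sqrt{x/2}}$. Since $T_d$ increases on $[1,\infty)$, taking $x=hy/4$ proves the third claim. $\square$

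**Lemma 2** (Extrapolation). *Suppose that the exponents in Eq. (2) are independent $\mathrm{Poi}(\lambda_jr_j)$ variables, where $r_j\in[0,1]$ and $|r_j-r(x)|\le\Lambda h2^{-j}$. Then, for $|\omega|\le K/h$,*

$$\big|\mathbb E\hat E_x(\omega)-e^{\mathrm i\omega r(x)}\big|\le3e^{-2K},\qquad \mathbb E|\hat E_x(\omega)|^2\le e^{320\Lambda K}.$$

*Proof.* The Poisson generating function gives

$$\Phi(z):=\mathbb E\hat\Phi(z)=\exp\Big(\mathrm i\omega\sum_jb_j(z)r_j\Big),$$

$$\mathbb E|\hat\Phi(z)|^2=|\Phi(z)|^2\exp\Big(\omega^2\sum_j\frac{|b_j(z)|^2r_j}{\lambda_j}\Big).\tag{4}$$

We have $\sum_jb_j(z)=1$ and $|b_j(z)|\le(1+|z|)|z|^j$. Thus, for $|z|\le3/2$,

$$\Big|\sum_jb_j(z)r_j-r(x)\Big|\le\frac52\Lambda h\sum_{j\ge0}\Big(\frac34\Big)^j=10\Lambda h,$$

and so $|\Phi(z)|\le e^{10\Lambda K}$.

*Second moment.* On the circle $|z|=1/4$, the exponent in Eq. (4) is at most

$$\sum_{j\ge0}64K\,8^j\cdot\frac{25}{16}\,16^{-j}=200K .$$

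By Cauchy's formula on this circle and Minkowski's inequality, the $k$-th coefficient of $\hat\Phi$ has $L_2$ norm at most $4^ke^{(10\Lambda+100)K}$. Summing over $k\le J\le31\Lambda K$ bounds the $L_2$ norm of $\hat E_x(\omega)$ by $e^{160\Lambda K}$.

*Bias.* By Fubini's theorem on the same circle, $\mathbb E\hat E_x(\omega)$ is the sum of the Taylor coefficients of $\Phi$ of degrees $0,\dots,J$. Cauchy's estimate on $|z|=3/2$ gives

$$|\mathbb E\hat E_x(\omega)-\Phi(1)|\le2e^{10\Lambda K}(2/3)^J .$$

Moreover, $\Phi(1)=e^{\mathrm i\omega r_J}$ is within $\Lambda K2^{-J}$ of $e^{\mathrm i\omega r(x)}$. The bias is therefore at most $3e^{10\Lambda K}(2/3)^J$. This is at most $3e^{-2K}$, because $30\log(3/2)>12$ and $\Lambda\ge1$. $\square$

### A.2 Proof of Theorem 1

Let $A=\{\eta\ge1-\varepsilon\}$. Assumption 3 gives $\nu(A)\ge2a$, and $r\ge r^*-\varepsilon/\pi_0$ on $A$.

**Reduction to exact Poisson counts.** By Eq. (3), every $\lambda_{\ell,j}$ is at least $1/\varepsilon$, and there are at most $n$ triples $(\ell,j,I)$. Also, $n4^{-j}\kappa_\ell h_\ell\ge\lambda_{\ell,j}$ and $na\ge1/\varepsilon$. Chernoff bounds and a union bound show that, with probability $1-\mathcal O(1/n)$,

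- $\hat\nu(A)\ge a$, and
- every $(\ell,j)$-heavy interval $I$ has $\nu(I)\ge4^{-j}\kappa_\ell h_\ell/2$.

Given such a pilot block, the expected number of points of block $j$ in an $(\ell,j)$-heavy interval is at least

$$n2^{-j-3}\cdot\frac{4^{-j}\kappa_\ell h_\ell}2\ge4\lambda_{\ell,j}.$$

Hence, with probability $1-\mathcal O(1/n)$, each such interval receives at least $2\lambda_{\ell,j}$ points, and its draw $N'$ is at most $2\lambda_{\ell,j}$. Step 2 then never runs out of points.

We may therefore extend blocks $0,\dots,J$ to infinite i.i.d. sequences, which changes the output with probability $\mathcal O(1/n)$. We condition on a pilot block with the two properties above. For each fixed $\ell$, the counts are now independent over $(j,I)$, because they use different blocks or disjoint intervals. They satisfy

$$N_{\ell,j}(I)\sim\mathrm{Poi}(\lambda_{\ell,j}r_I),$$

where $r_I$ is the $\nu$-average of $r$ over $I$. Since $r$ is $\Lambda$-Lipschitz, Lemma 2 applies at every $\ell$-good point.

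**Properties of the strata.** In a dyadic interval of length $h_\ell$, the points that are not $\ell$-good have $\hat\nu$-mass at most

$$\sum_{j\ge0}2^j\cdot4^{-j}\kappa_\ell h_\ell=2\kappa_\ell h_\ell.\tag{5}$$

Applying this at level $\ell+1$ to the two halves of a dyadic interval $I$ of length $h_\ell$ gives

$$w_\ell(I)\le h_\ell,\qquad\text{and hence}\qquad w_\ell([0,1])\le1.\tag{6}$$

By Eq. (5), the points that are not $0$-good have total mass at most $2\kappa_0=a/2$. Every $0$-good point is $\ell_*$-good or lies in some $D_\ell$. Since $\hat\nu(A)\ge a$, at least one of the following holds:

- **(a)** The set $A$ contains an $\ell_*$-good point.
- **(b)** For some $\ell<\ell_*$, we have $\hat\nu(A\cap D_\ell)\ge2^{-\ell-2}a$, that is, $w_\ell(A)\ge16^{-\ell-1}$.

**Accuracy of the statistics.** By Lemmas 1 and 2 and Eq. (6),

$$\sup_t|\hat\Psi_\ell(t)-\Psi_\ell(t)|\le3e^{-K/2}+R_\ell,$$

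where

$$R_\ell=\sum_\omega|c_{\ell,\omega}|\,\Big|\int\big(\hat E_{\ell,x}(\omega)-\mathbb E\hat E_{\ell,x}(\omega)\big)\,w_\ell(dx)\Big| .$$

Distinct dyadic intervals of length $h_\ell$ make independent centered contributions to each integral. Its second moment is thus at most

$$e^{320\Lambda K}\sum_Iw_\ell(I)^2\le e^{320\Lambda K}h_0 .$$

Minkowski's inequality and Eq. (3) give $\mathbb ER_\ell^2\le h_0\varepsilon^{-1/8}$. For large $n$, we have $3e^{-K/2}\le1/4$. Therefore, with probability at least $1-4\ell_*h_0\varepsilon^{-1/8}$,

$$\sup_t|\hat\Psi_\ell(t)-\Psi_\ell(t)|<1\qquad\text{for all }\ell<\ell_*.\tag{7}$$

Next, $h_{\ell_*}\le h_0/K^2\le C\varepsilon$. Poisson tail bounds show that, with probability $1-\mathcal O(1/n)$, every $(\ell_*,0)$-heavy interval satisfies

$$\Big|\frac{N_{\ell_*,0}(I)}{\lambda_{\ell_*,0}}-r_I\Big|\le3\sqrt{\frac{\log n}{\lambda_{\ell_*,0}}}\le C\varepsilon.\tag{8}$$

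The failure probabilities so far sum to at most $\varepsilon^{3/4}$. Assume from now on that no failure occurs.

**No overshoot.** For $t\in[r^*,1]$, Lemma 1 and Eq. (6) give $\Psi_\ell(t)\le1$, so $\hat\Psi_\ell(t)<2$ by Eq. (7). Together with Eq. (8), this yields $\hat r\le r^*+C\varepsilon$.

**No undershoot.** In case (a), apply Eq. (8) to the interval containing the good point. This gives

$$\hat r\ge r^*-\varepsilon/\pi_0-\Lambda h_{\ell_*}-C\varepsilon .$$

In case (b), put

$$y_0=\frac{9h_\ell\log^2(8\cdot16^{\ell+1})}{K^2},\qquad t=r^*-\frac{\varepsilon}{\pi_0}-y_0 .$$

Since $\ell=\mathcal O(\log K)$, we have $y_0\le h_\ell/2$ for large $n$. Since $2^\ell<K^2$, Eq. (3) gives $\varepsilon/\pi_0\le h_\ell/2$. Thus $t\in[0,1]$, and $r(x)-t\in[y_0,h_\ell]$ for every $x\in A$. By Lemma 1,

$$\Psi_\ell(t)\ge4\cdot16^{\ell+1}w_\ell(A)-1\ge3 .$$

Eq. (7) now implies $\hat r\ge t$. Moreover, $y_0\le C2^{-\ell}(\ell+2)^2h_0/K^2\le C'\varepsilon$, uniformly in $\ell$.

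In both cases, $|\hat r-r^*|=\mathcal O(\varepsilon)$. Since $\hat r$ and $r^*$ are at least $1/2$, the output of the run is within $4|\hat r-r^*|$ of $\pi_{\rm P}$.

Finally, $\varepsilon_{\lfloor n/3\rfloor}=\Theta(\varepsilon_n)$. The median of three independent runs fails with probability $\mathcal O(\varepsilon_n^{3/2})$, and its error never exceeds one. This proves the bound in expectation. $\square$

## B Proofs for Section 3.3

We use the moment matching method (Lepski et al., 1999; Wu & Yang, 2019; Carpentier et al., 2021). The symbols $K$ and $h$ are redefined in this appendix.

### B.1 Moment Matching

**Lemma 3.** *Let $K\ge1$ be an integer and let $\delta=1/(4K^2)$. There are probability measures $G_0$ on $[0,1]$ and $G_1$ on $[0,1]\cup\{1+\delta\}$ whose first $K$ moments agree and for which $G_1(\{1+\delta\})\ge3/4$.*

*Proof.* Let $y_0,\dots,y_K\in[0,1]$ be the ordered extremal points of $T_K(2y-1)$. Let $l_j$ be the $j$-th Lagrange basis polynomial for these nodes, evaluated at $1+\delta$. Then $p(1+\delta)=\sum_jl_jp(y_j)$ for every polynomial $p$ of degree at most $K$. In particular, $\sum_jl_j=1$. The signs of the $l_j$ alternate, so

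$$\sum_j|l_j|=T_K(1+2\delta)\le\cosh(2K\sqrt\delta)=\cosh1 .$$

Let the first measure put mass $\max\{l_j,0\}$ at $y_j$. Let the second put mass $\max\{-l_j,0\}$ at $y_j$ and mass one at $1+\delta$. Their moments of orders $0,\dots,K$ agree, and their common total mass is at most $(1+\cosh1)/2<4/3$. Normalizing completes the proof. $\square$

We also need a bump function $\phi$ on $[0,1]$. Let it be symmetric about $1/2$ and piecewise linear through

$$(0,0),\quad(\tfrac18,-1),\quad(\tfrac3{16},-1),\quad(\tfrac38,1),\quad(\tfrac12,1).$$

Then $|\phi|\le1$, $\phi$ is $11$-Lipschitz, $\phi=1$ on a quarter of $[0,1]$, and $\int\phi(y)\,dy=\int y\phi(y)\,dy=0$.

### B.2 Proof of Theorem 2

**Construction.** Put

$$K=\lceil\log n\rceil,\qquad\delta=\frac1{4K^2},\qquad M=\Big\lceil\frac1{\varepsilon K^2}\Big\rceil,\qquad h=\frac1{400M}.$$

Divide $W=[3/4,7/8]$ into $M$ equal cells. Let $\phi_k$ be $\phi$ with its domain rescaled to cell $k$, extended by zero. For $\xi\in[0,2]^M$, let $\psi=\sum_k\xi_k\phi_k$.

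We speak of *case P* if $n=n_{\rm P}$, and of *case U* otherwise. Define

$$q(x)=1+hx\quad\text{in case P},\qquad q(x)=\frac1{1-hx}\quad\text{in case U}.$$

Let $u$ be the density that is constant on each of $[0,1/2]$, $[1/2,5/8]$ and $W$, with respective masses $1/2-16\varepsilon^\gamma$, $1/2$ and $16\varepsilon^\gamma$. Let $g(v)=\min\{v+1/2,1\}$ on $[0,5/8]$ and $g=1/q(1)$ on $[3/4,1]$, with linear interpolation in between. Put $\theta=\int gu\ge1/2$.

The unlabeled and positive densities are, respectively,

$$\Big(u,\ \frac{gu}\theta(1+h\psi)\Big)\quad\text{in case P},\qquad\Big(u(1-h\psi),\ \frac{gu}\theta\Big)\quad\text{in case U}.$$

They integrate to one, because $g$ and $u$ are constant on $W$. The law of the larger sample does not depend on $\xi$.

Under hypothesis $s\in\{0,1\}$, draw the $\xi_k$ independently from $G_s$, and set

$$x_s=1+s\delta,\qquad\pi_{\rm P}=\theta\,\frac{q(1)}{q(x_s)},\qquad\eta=g\,q(\psi)\,\frac{q(1)}{q(x_s)} .$$

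In both cases $\pi_{\rm P}\mu_{\rm P}=\eta\mu$, as required. For large $n$, the number $\Delta:=1-q(1)/q(1+\delta)$ satisfies

$$\varepsilon/6400\le h\delta/2\le\Delta\le2h\delta\le\varepsilon .$$

**Membership in $\mathcal P_\gamma$.** Outside $W$, the curve $\eta$ is $g$ times a constant that is at most one, so it is $1$-Lipschitz and at most one. On $W$, we have $\eta=q(\psi)/q(x_s)\le1$, because $\psi\le x_s$. Its slope there is at most $2h\cdot2\cdot11\cdot8M<1$. The curve is continuous, so Assumptions 1 and 2 hold.

Under hypothesis $0$, we have $\eta=1$ on $[1/2,5/8]$, which has mass $1/2\ge\alpha$. This gives Assumption 3.

Under hypothesis $1$, we have $\eta=1-\Delta$ on that interval, which gives Assumption 3 for $t\ge\Delta$. With probability $1-o(1)$, at least half of the cells have $\xi_k=1+\delta$. In each such cell, $\eta=1$ on a quarter of the cell, and the unlabeled density is at least $u/2$. On this event $\mu(\eta=1)\ge\varepsilon^\gamma$, which gives Assumption 3 for $t<\Delta$.

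**Separation.** The curve $\eta$ is uniformly within $\mathcal O(h)$ of $\min\{v+1/2,1\}$, and $\mu$ is supported in $[0,7/8]$. Hence $\eta(v)\ge v$ on the support. Since $\int v\phi_k(v)\,dv=0$,

$$\mathrm{TCE}(f)=\pi_{\rm P}-\int v\,u(v)\,dv .$$

The prior and the TCE are therefore deterministic under each hypothesis. Each differs by $\theta\Delta\ge\varepsilon/12800$ between the two.

**Indistinguishability.** Only the smaller sample matters. Condition on which cell, if any, each of its $n$ points occupies. The law of this assignment does not depend on $\xi$. The count $m_k$ in cell $k$ is binomial with mean at most $\bar m:=32n\varepsilon^\gamma/M$.

Given the assignment, the cells are independent under each mixture, and the points outside $W$ have the same law under both. After rescaling, the points in cell $k$ have the density

$$\int\prod_{j=1}^{m_k}\big(1\pm hx\,\phi(y_j)\big)\,G_s(dx)\qquad\text{on }[0,1]^{m_k}.$$

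Products of the $\phi(y_j)$ over distinct index sets are orthogonal. The $p$-th moments of $G_0$ and $G_1$ agree for $p\le K$ and otherwise differ by at most $2^p$. The squared $L_2$ distance between the two densities is thus at most

$$\sum_{p>K}\binom{m_k}p(4h^2)^p .$$

We have $\mathbb E\binom{m_k}p\le\bar m^p/p!$ and, for large $n$,

$$4h^2\bar m\le\frac{128}{400^2}\,n\varepsilon^{3+\gamma}K^6=\frac{128}{400^2}\,\frac{K^6}{\log^5n}\le e^{-3}K .$$

Using $p!\ge(p/e)^p$, the expected squared distance is at most $\sum_{p>K}e^{-2p}\le e^{-2K}$. By the Cauchy–Schwarz inequality and subadditivity over cells, the total variation distance between the two mixtures is at most $Me^{-K}\le M/n=o(1)$.

Consequently, under one of the two mixtures, any estimator errs by at least $\theta\Delta/2$ with probability at least $1/2-o(1)$. Laws outside $\mathcal P_\gamma$ have mixture weight $o(1)$, and the theorem follows. $\square$

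## C Proofs for Section 4

### C.1 Proof of Theorem 3, Part 1

We use the closeness tester of Chan et al. (2014). Given $\mathcal O(B^{2/3}d^{-4/3}+B^{1/2}d^{-2})$ samples from each of two distributions on $B$ points, it distinguishes equality from $\ell_1$ distance at least $d$ with error probability at most $1/10$.

Let $\tau=C_1\tau_n$ for a large constant $C_1$. Put $\bar f=\mathbb EV$ and $\beta=\bar f/\pi_{\rm P}\le1/\pi_0$. Define the signed measure

$$\zeta(dv)=\bar f\,\mu_{\rm P}(dv)-v\,\mu(dv)=(\beta\eta(v)-v)\,\mu(dv),$$

and write $\|\zeta\|=\int|\beta\eta-v|\,d\mu$. The function $\beta\eta-v$ is $(\Lambda+1)$-Lipschitz. Under $H_0$, we have $\bar f=\pi_{\rm P}$ and $\zeta=0$. In general,

$$\mathrm{TCE}(f)\le\|\zeta\|+|\bar f-\pi_{\rm P}|.\tag{9}$$

Our test rejects if any of the following three checks rejects.

**Shape check.** Keep each unlabeled score with probability equal to its value. Given their number, the kept scores are i.i.d. from $Q(dv)=v\,\mu(dv)/\bar f$. Reject if fewer than $n'=\lfloor\pi_0n/2\rfloor$ are kept. Otherwise, run the closeness tester on $n'$ samples from each of $\mu_{\rm P}$ and $Q$, using $B=\lceil4(\Lambda+1)/\tau\rceil$ equal bins and $d=\tau/4$. It needs $\mathcal O(\tau^{-5/2})$ samples, which is at most $n'$ if $C_1$ is large.

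Under $H_0$, we have $Q=\mu_{\rm P}$ and $\bar f\ge\pi_0$, so the check rejects with probability at most $1/10+o(1)$. On any bin where $\beta\eta-v$ changes sign, its absolute value is at most $\tau/4$. Hence

$$\sum_b|\mu_{\rm P}(I_b)-Q(I_b)|\ge\sum_b|\zeta(I_b)|\ge\|\zeta\|-\tau/4 .$$

If $\|\zeta\|\ge\tau/2$, the check therefore rejects with probability at least $9/10$.

If the prior is given, the second term of Eq. (9) can be estimated within $\mathcal O(n^{-1/2})$. Together with the shape check, this proves the known-prior claim. With an unknown prior, we need the next two checks.

**Mass check.** Let $t_0=\tau/8$ and $S_0=[1-t_0,1]$. Reject if $\hat\mu(S_0)<\frac34\alpha t_0^\gamma$. Under $H_0$, Assumption 3 gives $\mu(S_0)\ge\alpha t_0^\gamma$. By Chebyshev's inequality, the check accepts under $H_0$ and rejects when $\mu(S_0)<\frac12\alpha t_0^\gamma$, in each case except with probability $\mathcal O(1/(n\tau^\gamma))$.

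**Level check.** Let $t_j=2^jt_0$. For $j\ge1$, let $S_j=[1-t_j,1-t_{j-1})\cap[0,1]$, keeping only the nonempty sets, so that $t_j<2$. Divide each $S_j$ with $j\ge0$ into $k_0=\lceil4(\Lambda+1)\rceil$ equal pieces, and put $p_j=2^{-j-1}\alpha t_0^\gamma/k_0$. For a piece $I$, define

$$\hat\zeta(I)=\Big(\int v\,d\hat\mu\Big)\hat\mu_{\rm P}(I)-\int_Iv\,d\hat\mu .$$

Reject if $|\hat\zeta(I)|\ge t_j\max\{\hat\mu(I),p_j\}/16$ for some $j$ and some piece $I$ of $S_j$.

Write $\bar\mu(I)=\max\{\mu(I),p_j\}$. Replacing the three empirical quantities in $\hat\zeta(I)$ one at a time and using $\mu_{\rm P}\le\mu/\pi_0$ gives

$$\mathbb E|\hat\zeta(I)-\zeta(I)|^2\le\frac{9\mu(I)}{\pi_0n}.$$

By Chebyshev's inequality, all pieces satisfy

$$|\hat\mu(I)-\mu(I)|\le\bar\mu(I)/2,\qquad|\hat\zeta(I)-\zeta(I)|<t_j\bar\mu(I)/32,$$

except with probability

$$\sum_j\frac{Ck_0}{nt_j^2p_j}=\mathcal O\Big(\frac1{n\tau^{2+\gamma}}\Big).$$

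When these inequalities hold, $\max\{\hat\mu(I),p_j\}$ lies between $\bar\mu(I)/2$ and $3\bar\mu(I)/2$. The check then accepts under $H_0$, and it rejects whenever some piece $I$ of some $S_j$ has

$$\mu(I)\ge p_j\qquad\text{and}\qquad|\zeta(I)|\ge t_j\mu(I)/4.\tag{10}$$

**Power.** Suppose that $H_1$ holds and $\|\zeta\|<\tau/2$. By Eq. (9), $|\bar f-\pi_{\rm P}|\ge4t_0$, so $|\beta-1|\ge4t_0$.

If $\beta\le1-4t_0$, then $\beta\eta-v\le-3t_0$ on $S_0$. Either $\mu(S_0)<\frac12\alpha t_0^\gamma$, which the mass check detects, or some piece of $S_0$ satisfies Eq. (10).

If $\beta\ge1+4t_0$, let $A=\{\eta\ge1-t_0\}$. Since $\mu(A)\ge\alpha t_0^\gamma\ge\sum_jk_0p_j$, some piece $I$ of some $S_j$ has $\mu(A\cap I)\ge p_j$. For $x\in A\cap I$,

$$\beta\eta(x)-x\ge(1+4t_0)(1-t_0)-x\ge t_0+(1-x)\ge t_j/2 .$$

The piece has length at most $t_j/k_0$, so $\beta\eta-v\ge t_j/4$ on all of it. Again Eq. (10) holds.

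The risk is therefore at most $1/5+o(1)+\mathcal O(1/(n\tau^{2+\gamma}))$. This is below $1/3$ for large $C_1$ and $n$. $\square$

### C.2 Proof of Theorem 3, Part 2

Let the null law have $\eta(v)=v$ and the score law $\mu_0$ with density $\gamma(1-v)^{\gamma-1}$. It belongs to $\mathcal P_\gamma$, since $\mu_0([1-t,1])=t^\gamma$. Let $p_0$ be the null density of the smaller sample. We give one construction for each term of $\tau_n$. Both leave the law of the larger sample unchanged.

**The term $n^{-1/(2+\gamma)}$.** For a small constant $c_1$, let $t=c_1n^{-1/(2+\gamma)}$, and put

$$\eta_1(v)=\min\Big\{1,\frac v{1-t}\Big\},\qquad k(v)=\min\Big\{1,\frac{1-t}v\Big\}.$$

Then $\eta_1(v)=vk(v)/(1-t)$. In case P, take $\mu=\mu_0$, so that the positive density is proportional to $kp_0$. In case U, take $\mu$ proportional to $\mu_0/k$, so that the positive law is unchanged.

For large $n$, the curve $\eta_1$ is $L$-Lipschitz. Assumption 3 holds because $\eta_1(v)\ge v$ and $\mu\ge(1-t)\mu_0$. Moreover,

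$$\mathrm{TCE}(f)\ge t\int_0^{1-t}v\,d\mu_0\ge ct .$$

The function $k$ is within $t$ of one, and it equals one outside a set of $p_0$-mass $\mathcal O(t^\gamma)$. The $\chi^2$ divergence from the null is therefore $\mathcal O(t^{2+\gamma})$ per observation. For small $c_1$, the total variation distance between the two laws of the data is at most $1/3$.

**The term $n^{-2/5}$.** This is the classical random-sign argument (Ingster & Suslina, 2003), used for supervised calibration by Lee et al. (2023). Divide $[1/4,1/2]$ into $M=\lceil n^{2/5}\rceil$ equal cells with bumps $\phi_k$ as in Appendix B. Let $\psi=\sum_k\xi_k\phi_k$ with independent uniform signs $\xi_k$, and let $h=c_2/M$. Replace $p_0$ by $p_0+h\psi$, keeping the other density and the prior. The new calibration curve is

$$\eta(v)=v\,\big(1+h\psi(v)/p_0(v)\big)^{\pm1},$$

with the plus sign in case P and the minus sign in case U.

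On $[1/4,1/2]$, the density $p_0$ is smooth and bounded below. Hence $|\eta-v|=\mathcal O(h)$, and $\eta$ has Lipschitz constant $1+\mathcal O(c_2)$, which is at most $L$ for small $c_2$. Nothing changes on $[1/2,1]$, so Assumption 3 holds for $t\le1/2$. For $t>1/2$ and large $n$, it follows from

$$\mu(\eta\ge1-t)\ge(1-Ch)(t-Ch)^\gamma\ge t^\gamma/2 .$$

The TCE equals $\pi_{\rm P}h\int|\psi|$ in case P and $h\int v|\psi|$ in case U. In both cases it is at least $ch$.

Let $s_k=\int\phi_k^2/p_0=\mathcal O(1/M)$, and let $\xi'$ be an independent copy of $\xi$. The divergence of the mixture from the null satisfies

$$1+\chi^2=\mathbb E\Big(1+h^2\sum_k\xi_k\xi_k's_k\Big)^n\le\prod_k\cosh(nh^2s_k)\le\exp\Big(\frac{Cn^2h^4}M\Big)\le e^{Cc_2^4}.$$

For small $c_2$, the total variation distance is again at most $1/3$.

Under either construction, every test has risk at least $2/3$. Choosing the one with the larger separation completes the proof. $\square$
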